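# How Many Queries Does Dimension-Independent Private Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2022) proved that DP-SGD has dimension-independent error on convex losses whose restricted Lipschitz coefficients decay as $k^{-c}$ with $c>1/2$. Their algorithm takes $\Theta(n^2+d\log^2d)$ steps. We determine how far this number can be reduced, and what it becomes when only loss values are available. Our upper and lower bounds match up to logarithms for every sequence of coefficients.

Under polynomial decay, excess empirical loss $\alpha$ takes $\tilde\Theta(\alpha^{-2/(1+2c)})$ full-batch gradients, or $\tilde\Theta(\alpha^{-2/(1+2c)-1/c})$ full-batch loss evaluations. A differentially private algorithm attains both counts at every error level that Li et al. guarantee, up to logarithms. It never needs more than $\tilde O(\sqrt{\epsilon n})$ gradient steps.

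For the population loss, suppose that all examples share the same unknown subspaces. Setting privacy aside, loss evaluations are then as efficient as stochastic gradients exactly when $c\ge(1+\sqrt5)/4$. Below this threshold they are polynomially less efficient for every algorithm, private or not.

## 1 Introduction

Large pretrained models can be fine-tuned with differential privacy at little cost in accuracy. Li et al. [LLH+22] offered an explanation based on *restricted Lipschitz continuity*, which asks that all gradients lie within distance $G_k$ of some $k$-dimensional subspace, for every $k$. Write $N=\epsilon n/\sqrt{\log(1/\delta)}$. When $G_k\le k^{-c}$ with $c>1/2$, they showed that DP-SGD has excess empirical loss $O(N^{-2c/(1+2c)})$ in every dimension $d$. The algorithm does not need to know the subspaces.

The cost of this guarantee does not improve with the decay. It uses $\Theta(n^2+d\log^2d)$ single-example steps. With full batches, the same analysis needs at least order $\alpha^{-2}$ steps to reach error $\alpha$, as for an arbitrary Lipschitz loss.

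Large models are also fine-tuned with forward passes alone [MGN+23, ZLT+24]. Lee, Liu and Lu [LLL24] gave such an algorithm under restricted Lipschitz continuity. To our knowledge, the optimal number of queries was not known in either setting. We ask:

> *How many gradients, or loss values, does it take to reach a given error on a restricted Lipschitz loss?*

The answer involves two effective dimensions. One is the number $m$ of hidden directions that can all matter at accuracy $\alpha$. The other is the dimension $\kappa$ in which each of them must be located. A gradient can reveal a whole direction, whereas a loss value reveals about one coordinate of one direction.

Our contributions are as follows.

1. We give a private algorithm that matches the error bound of [LLH+22], up to one logarithm, with $\tilde O(m)$ gradient queries or $\tilde O(m\kappa)$ value queries. Under polynomial decay, the number of gradient steps is $\tilde O(N^{4c/(1+2c)^2})$.
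2. We prove that both counts are optimal up to logarithms for every sequence of coefficients. The lower bounds hold for randomized, non-private algorithms with arbitrarily large queries and outputs.
3. We determine the number of single-example loss evaluations needed for the population loss. This gives a second threshold, $c=(1+\sqrt5)/4$, above the threshold $c=1/2$ of [LLH+22]. Here the lower bound covers all algorithms, but the matching algorithm is not private.

## 2 Preliminaries

**Notation & Terminology.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|u\|_X^2=u^\top Xu$, and $t_+=\max\{t,0\}$. The symbol $\lesssim$ hides universal constants. For a target error $\alpha\in(0,1]$, let $L=\log(e/\alpha)$. Tildes hide powers of $\log(ed/\alpha)$. Under polynomial decay with $c>1/2$, they hide only powers of $L$ and constants depending on $c$.

### 2.1 Private Empirical Risk Minimization and Stochastic Convex Optimization

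Each loss $f(\cdot;s):\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. The objective $F$ is either the empirical loss $\frac1n\sum_if(\cdot;s_i)$ or the population loss $\mathbb E_{s\sim\mathcal P}f(\cdot;s)$. It has a minimizer $x^*$ with $\|x^*\|\le1$. Other Lipschitz constants and distances follow by scaling. The *error* of an output $\hat x\in\mathbb R^d$ is $\mathbb EF(\hat x)-F(x^*)$.

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets that differ in one example. We take $\epsilon\le1$ and $\delta\le1/2$. Privacy must hold for all datasets, including those that violate the assumptions of Section 3.

### 2.2 Query Models

- A **gradient query** at $x$ returns the value and one subgradient of each $f(\cdot;s_i)$ at $x$. The subgradient is an arbitrary fixed function of $(x,s_i)$.
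- A **value query** at $x$ returns only the $n$ values.
- A **sample query** returns $f(x;s)$ for one example $s$ drawn from $\mathcal P$. The example may be fresh or previously drawn.

Answers are exact. Algorithms are adaptive and randomized, have a fixed query budget, and see the data only through queries. Other computation is not counted.

### 2.3 On the Error of DP-SGD under Restricted Lipschitz Continuity

A *profile* is a sequence $1=G_0\ge G_1\ge\dots\ge G_d=0$. Given orthogonal projections $P_j$ of rank $j$, set
$$K=\{g\in\mathbb R^d:\ \|(I-P_j)g\|\le G_j\text{ for all }j\}.$$
A function is restricted Lipschitz continuous with this profile if all its subgradients lie in such a set. For $j>d$ we put $G_j=0$ and $P_j=I$. Define
$$\Gamma_k=\sum_{i\ge0}2^{i/2}G_{2^ik},\qquad \alpha_{\rm priv}=\min_{k\in[d]}\Big\{\frac{\sqrt k}{N}+\Gamma_k\Big\}.$$
The empirical bound of [LLH+22] is of order $\sqrt k/N+(\sum_{i\ge1}i^22^iG_{2^{i-1}k}^2)^{1/2}$. By Cauchy–Schwarz, this expression is at least $\alpha_{\rm priv}$.

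### 2.4 Standard Facts

**(F1)** The singular values of a $p\times k$ standard Gaussian matrix, $k\le p$, lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [DS01].

**(F2)** Let $A\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/p)$ entries. Let $S$ lie in the ball of radius $R$, and put $Z=\sup_{g\in S}\|Ag\|$. Chevet's inequality and Gaussian concentration [Ver18] give
$$\mathbb EZ\le R+p^{-1/2}\,\mathbb E_{\xi\sim\mathcal N(0,I)}\sup_{g\in S}\langle g,\xi\rangle,\qquad \Pr[Z>\mathbb EZ+tR]\le e^{-pt^2/2}.$$

**(F3)** Under a log-concave density, each side of a hyperplane through the mean has probability at least $1/e$ [LV07].

**(F4)** Call a law a *conditioned Gaussian* if it has density proportional to $e^{-\|v\|^2/2}$ on a nonempty convex set, relative to Lebesgue measure on the affine hull of that set. Such a law and its exponential tilts have covariance at most $I$ and log-concave marginals [BL76]. Hence its mean $\mu$ satisfies $\mathbb Ee^{\langle w,v-\mu\rangle}\le e^{\|w\|^2/2}$ for all $w$.

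## 3 Query Complexity under Restricted Lipschitz Continuity

**Definition 3.1 (Effective Dimensions).** For $\alpha\in(0,1]$, let
$$m(\alpha)=\max\{j\in[d]:G_{j-1}\ge\alpha\sqrt j\},\qquad \kappa(\alpha)=\max_{j\in[d]}\ j\min\Big\{1,\frac{G_{j-1}^2}{\alpha^2}\Big\},\qquad W=\max_{j\in[d]}\ jG_{j-1}^2 .$$

We omit $\alpha$ when it is clear. The definitions give
$$m\le\min\{\alpha^{-2},\kappa\},\qquad G_m\le\alpha\sqrt{m+1},\qquad \Gamma_k\le\alpha\ \Rightarrow\ m\le k. \tag{1}$$

**Assumption 3.2.** The algorithm knows the profile but not the projections. We use two conditions.

- **(A)** All subgradients of the empirical loss lie in $K$.
- **(B)** All subgradients of $f(\cdot;s)$ lie in $K$, for every $s$ in the support of $\mathcal P$.

Condition (A) is the assumption of [LLH+22]. Condition (B) is the per-example version used in [LLL24].

### 3.1 Bounds for Excess Empirical Loss

**Theorem 3.3 (Private Upper Bound).** Let $\alpha\in(0,1]$ and $k\in[d]$ satisfy $\sqrt k/N+\Gamma_k\le\alpha$. There is an $(\epsilon,\delta)$-DP algorithm with error $O(\alpha L)$ under (A). It can be implemented with $O(mL)$ gradient queries, or with $O(mkL^2)$ value queries.

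**Theorem 3.4 (Lower Bounds).** There is a universal $c_0>0$ such that the following holds for every profile, every $n$ and every $\alpha\in(0,1]$. An algorithm with error at most $c_0\alpha$ on all datasets satisfying (A) needs

- (a) at least $m/4$ queries in the gradient model;
- (b) at least $c_0\,m\kappa/\log(3m)$ queries in the value model.

Both bounds hold even when all $n$ examples are identical.

### 3.2 Bounds for Excess Population Loss

With stochastic gradients, $\Theta(\alpha^{-2})$ queries are necessary and sufficient for every profile, since the lower bound already holds in one dimension [NY83]. With loss values, the profile matters.

**Theorem 3.5 (Sample Queries).** Assume (B), and let $\alpha\in(0,1]$.

- (a) If $\Gamma_k\le\alpha$, a non-private algorithm attains error $O(\alpha)$ in one pass over $\lceil\alpha^{-2}\rceil$ examples. It makes $O(L^2(mk+W/\alpha^2))$ sample queries.
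- (b) Every algorithm with worst-case error at most $c_0\alpha$ makes $\Omega((m\kappa+W/\alpha^2)/L)$ sample queries.

**Corollary 3.6.** For every profile and every $\alpha\le c_0$, the optimal numbers of gradient, value and sample queries for error $\alpha$ are, respectively,
$$\tilde\Theta(m),\qquad\tilde\Theta(m\kappa),\qquad\tilde\Theta(m\kappa+W/\alpha^2).$$
The first two are unchanged under $(\epsilon,\delta)$-DP, provided $\alpha$ exceeds $\alpha_{\rm priv}$ by a polylogarithmic factor.

### 3.3 Overview of Proof Techniques

Both algorithms first restrict the problem to a random subspace of dimension about $k$. This preserves the optimal value and the profile up to $O(\alpha)$.

The private algorithm then uses noisy gradients as cutting planes. With about $m$ steps, privacy requires noise of about $\sqrt m/N$ per coordinate. Along any fixed direction this is at most $\alpha$, so the cuts remain approximately valid. The norm of the noise is at most about $\alpha\sqrt m$, the same as our bound on $G_m$. Thus the noisy gradients still lie near an $m$-dimensional subspace. Cutting through the centroid of a Gaussian measure exploits this without identifying the subspace.

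For the value lower bound, we take the maximum of about $m$ random linear functions and add a weak penalty on $\|x\|$. The linear part has low rank. The penalty has high rank but small slope, so their sum respects the profile. A good output must correlate with the sum of the hidden vectors. These vectors stay independent given the answers, and each answer moves their posterior means by only $O(\log m)$ in total expected squared norm.

For sample queries, we learn an ellipsoid of small trace that contains the stochastic gradients. A gradient inside it has a cheap unbiased estimate. A gradient well outside it is read in full and used to enlarge it, which happens only $O(mL)$ times.

### 3.4 Proof of Theorem 3.3

Let $\Gamma_k\le\alpha$ and $p=\lceil16k+64L\rceil$. Let $A\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/p)$ entries. We optimize over points $x=A^\top y$.

**Lemma 3.7.** Under (A) or (B), there is an event $\mathcal E$, determined by $A$ and of probability at least $1-\alpha^2$, with these properties.

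1. On $\mathcal E$, some $y^\circ$ with $\|y^\circ\|\le2$ satisfies $F(A^\top y^\circ)\le F(x^*)+7\alpha$.
2. On $\mathcal E$, for each $j\ge0$ there is a subspace $V_j$ of dimension at most $j$ with $\operatorname{dist}(Ag,V_j)\le2G_j+3\alpha$ for all $g\in K$. In particular, $\|Ag\|\le5$.
3. Every random $y$ with $\|y\|\le9$ satisfies $\mathbb E[(F(A^\top y)-F(x^*))1_{\mathcal E^c}]\lesssim\alpha$.
4. Under (A), let $K_i$ be the set of all subgradients of $f(\cdot;s_i)$, and let $b=\frac1n\sum_i\sup_{g\in K_i}(\|Ag\|-4)_+$. Then $\mathbb E[b1_{\mathcal E}]\le2\alpha$.

*Proof.* Write $P=P_k$ and $\psi(v)=\sup_{g\in K}\langle g,v\rangle$. Under either condition, $F(x)-F(x')\le\psi(x-x')$.

We use the dyadic decomposition of [LLH+22]. Let $U_i$ be the sum of the ranges of $P_k,P_{2k},\dots,P_{2^ik}$, and let $\Pi_i$ project onto $U_i\cap U_{i-1}^\perp$. Then $I-P=\sum_{i\ge1}\Pi_i$. The rank of $\Pi_i$ is at most $2^ik$, and $\|\Pi_ig\|\le G_{2^{i-1}k}$ on $K$. For a standard Gaussian $\xi$, it follows that
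$$\mathbb E\psi((I-P)\xi)\le\sqrt{2k}\,\Gamma_k\le\alpha\sqrt p/2. \tag{2}$$

Put $Z=\sup_{g\in K}\|A(I-P)g\|$. Since $G_k\le\alpha$, (F2) gives $\mathbb EZ\le3\alpha/2$. Let $\mathcal E$ be the event that $Z\le3\alpha$ and that $A$ has all singular values in $[1/2,2]$ on the range of $P$. By (F1) and (F2), it fails with probability at most $2e^{-p/32}+e^{-p/2}\le\alpha^2$.

For part 1, choose $y^\circ$ with $PA^\top y^\circ=Px^*$ and $\|y^\circ\|\le2$. Then $\psi(A^\top y^\circ-x^*)\le2Z+G_k\le7\alpha$.

For part 2, let $V_j$ be the range of $APP_j$, and use $Ag-APP_jg=AP(I-P_j)g+A(I-P)g$.

For part 3, the excess loss is at most $1+9(\|AP\|+Z)$. This has second moment $O(1)$, so Cauchy–Schwarz gives the claim.

For part 4, convexity gives $\sup_{g\in K_i}\langle g,v\rangle\le\lim_{t\to\infty}f(tv;s_i)/t$. The average of these limits is $\lim_t F(tv)/t\le\psi(v)$. By (2), the nonnegative numbers $w_i=\mathbb E\sup_{g\in K_i}\langle g,(I-P)\xi\rangle$ therefore average to at most $\alpha\sqrt p/2$. For $Z_i=\sup_{g\in K_i}\|A(I-P)g\|$, (F2) yields
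$$\mathbb E(Z_i-2)_+\le w_i/\sqrt p+e^{-p/2}.$$
On $\mathcal E$ we have $\|Ag\|\le2+Z_i$ for $g\in K_i$. Averaging over $i$ finishes the proof. ∎

Next we describe the cutting rule. Fix $T\ge6$, and let $\nu=\mathcal N(0,a^2I_p)$ with $a^2=40/T$. Start from $S_0=\mathbb R^p$. At step $t$, let $y_t$ be the mean of $\nu$ conditioned on $S_{t-1}$. On receiving a vector $u_t$, set
$$S_t=S_{t-1}\cap\{y:\langle u_t,y-y_t\rangle\le0\}.$$
At the end, choose a probability vector $\lambda$ that minimizes
$$\Delta=\max_{\|y\|\le2}\sum_t\lambda_t\langle u_t,y_t-y\rangle .$$

**Lemma 3.8.** We always have $\|y_t\|\le9$. Suppose that $\|u_t\|\le H$ and $\operatorname{dist}(u_t,V)\le\tau$ for all $t$, where $\dim V\le m$. Then
$$\Delta\le9\sqrt{\frac{\log(2T)}T}\,\big(\tau+He^{-T/(20m)}\big).$$

*Proof.* By (F3), $\nu(S_t)\ge e^{-t}$. Jensen's inequality gives $e^{\langle w,y_t\rangle}\le e^{a^2\|w\|^2/2}/\nu(S_{t-1})$ for every $w$. Hence $\|y_t\|^2\le2a^2T=80$.

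If some $u_t$ is zero, then $\Delta\le0$. Otherwise (F3) gives $\nu(S_T)\le(1-1/e)^T\le e^{-0.45T}$.

Put $\theta=e^{-T/(20m)}$, and suppose that the claim fails. By the minimax theorem, some $y$ with $\|y\|\le2$ satisfies
$$\langle u_t,y_t-y\rangle>a(\tau+\theta H)\sqrt{2\log(2T)}\qquad\text{for all }t.$$
Let $\nu'$ be the Gaussian with mean $y$, variance $a^2\theta^2$ along $V$, and variance $a^2$ along $V^\perp$. Under $\nu'$, each $\langle u_t,\cdot\rangle$ has standard deviation at most $a(\tau+\theta H)$. A union bound gives $\nu'(S_T)\ge1/2$. By data processing,
$$0.225\,T-\log2\le\mathrm{KL}(\nu'\|\nu)\le\frac2{a^2}+m\log\frac1\theta=\frac T{10}.$$
This is false for $T\ge6$. ∎

To replace gradients by values, we take finite differences at a perturbed point, as in [LSV18].

**Lemma 3.9.** Let $\varphi$ be convex and $\Lambda$-Lipschitz, and let $z\sim\mathcal N(y,\rho^2I)$. For fixed $w$ and $h>0$,
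$$\mathbb E\Big(\frac{\varphi(z+hw)-\varphi(z)}h-\langle\nabla\varphi(z),w\rangle\Big)^2\le\frac{h\Lambda^2\|w\|^3}{\rho}.$$
Also, for every $u\in\partial\varphi(z)$ and every $y'$,
$$\varphi(y)-\varphi(y')\le\langle u,y-y'\rangle+2\Lambda\|z-y\|. \tag{3}$$

*Proof.* The gradient exists almost surely, and the quantity being squared lies in $[0,2\Lambda\|w\|]$. The Gaussian smoothing of $\varphi$ has a $(\Lambda/\rho)$-Lipschitz gradient [DBW12], so this quantity has mean at most $h\Lambda\|w\|^2/(2\rho)$. Multiplying the two bounds gives the first claim. The second follows from the subgradient inequality at $z$ and Lipschitz continuity. ∎

**Algorithm 1.** Draw $A$, and write $\varphi_i(y)=f(A^\top y;s_i)$. Set $T=\lceil20mL\rceil$ and $\sigma=16\sqrt T/N$. For $t=1,\dots,T$:

1. Obtain $y_t$ from the cutting rule.
2. With gradient queries, set $z_t=y_t$ and $\hat g_{t,i}=Ag_{t,i}$, where $g_{t,i}$ is the subgradient returned at $A^\top z_t$.
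3. With value queries, draw $z_t\sim\mathcal N(y_t,\rho^2I)$ instead. Let $\hat g_{t,i}$ consist of the $p$ coordinate difference quotients of $\varphi_i$ at $z_t$.
4. Pass $u_t=\frac1n\sum_i\operatorname{clip}(\hat g_{t,i})+\sigma\xi_t$ to the cutting rule. Here $\xi_t\sim\mathcal N(0,I_p)$, and clip is projection onto the ball of radius $4$.

Return $\hat x=A^\top\sum_t\lambda_ty_t$.

In the value version, $\nabla\varphi_i(z_t)=Ag_{t,i}$ for a subgradient $g_{t,i}$ at $A^\top z_t$. Each $\varphi_i$ is $\|A\|$-Lipschitz. By Lemma 3.9, we can choose $\rho$ and then $h$, depending only on $\|A\|,p,T,\alpha$, so that given $A$,
$$\mathbb E\sum_t\|A\|\,\|z_t-y_t\|\le\alpha,\qquad\mathbb E\sum_t\|\hat g_{t,i}-Ag_{t,i}\|\le\alpha\quad\text{for each }i. \tag{4}$$

*Proof of Theorem 3.3.* The algorithm makes $T$ gradient queries or $(p+1)T$ value queries.

**Privacy.** Each $u_t$ is a Gaussian mechanism with sensitivity $8/n$. By [BS16], the composition is $\varrho$-zCDP with $\varrho=\epsilon^2/(8\log(1/\delta))$. It is therefore $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP, and the first parameter is at most $\epsilon$.

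**Bounding $\Delta$.** The average $g_t=\frac1n\sum_ig_{t,i}$ is a subgradient of $F$, so it lies in $K$. Write $u_t=Ag_t+e_t+\sigma\xi_t$, and set $\bar e=\max_t\|e_t\|$ and $\bar\xi=\max_t\|\sigma\xi_t\|$.

Clipping is nonexpansive, so Lemma 3.7(4) and (4) give $\mathbb E[\bar e1_{\mathcal E}]\le3\alpha$. Since $\sigma\le16\alpha\sqrt{T/k}$, $p\lesssim kL$ and $\log T\lesssim L$, we also have $\mathbb E\bar\xi\lesssim\alpha\sqrt{TL}$.

On $\mathcal E$, apply Lemma 3.8 with
$$V=V_m,\qquad\tau=2G_m+3\alpha+\bar e+\bar\xi,\qquad H=5+\bar e+\bar\xi .$$
Using (1) and $e^{-T/(20m)}\le\alpha$, we get $\mathbb E[\Delta1_{\mathcal E}]\lesssim\alpha L$.

**Bounding the error.** On $\mathcal E$ we have $\|y_t-y^\circ\|\le11$. Convexity and (3) give
$$F(\hat x)-F(A^\top y^\circ)\le\Delta+11\bar e+\max_t\sigma\langle\xi_t,y^\circ-y_t\rangle+2\|A\|\max_t\|z_t-y_t\|.$$
Each $\xi_t$ is independent of $(A,y_t)$. Given $A$, the third term therefore has mean at most $11\sigma\sqrt{2\log T}$. This is $O(\alpha L)$, because $m\le k$ implies $\sigma\lesssim\alpha\sqrt L$. The last term is controlled by (4). Parts 1 and 3 of Lemma 3.7 complete the proof. ∎

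### 3.5 Proof of Theorem 3.4

We draw the instance at random, so we may fix the algorithm's coins. On answers that no valid instance produces, the algorithm is extended arbitrarily within its budget.

*Proof of part (a).* This is the classical sign-guessing argument [NY83, BGP17], scaled to the profile. For uniform signs $\omega_i$, let
$$F(x)=\alpha\sqrt m\,\Big(\max_{i\le m}\omega_ix_i+\frac1{\sqrt m}\Big)_+ .$$
Its subgradients lie in $\mathbb R^m$ and have norm at most $G_{m-1}$. So (A) holds, and the minimum $0$ is attained at $-\omega/\sqrt m$.

To answer a query, scan the coordinates in decreasing order of $|x_i|$, revealing signs until $\omega_ix_i\ge0$. That coordinate attains the maximum and supplies the subgradient. If there is no such coordinate, all signs have been revealed.

Each newly revealed sign stops the scan with probability at least $1/2$. Thus a query reveals at most two new signs in expectation. After at most $m/4$ queries, some sign $\omega_i$ is still hidden with probability at least $1/2$. In that case $\omega_i\hat x_i\ge0$ with probability at least $1/2$, and then $F(\hat x)\ge\alpha$. The error is at least $\alpha/4$. ∎

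An exact value can carry arbitrarily many bits, so for part (b) we track posterior means. We first show that one exact linear measurement moves a mean by only a constant, in any dimension.

**Lemma 3.10.** Let $v$ be a conditioned Gaussian with mean $\mu$, and let $Y=\langle v,x\rangle$. Then
$$\mathbb E\exp\big(\|\mathbb E[v\mid Y]-\mu\|^2/20\big)\le3 .$$

*Proof.* We may assume that $Y$ is not constant. A log-concave density $q$ on $\mathbb R$ satisfies $q(\frac{y+y_0}2)^2\ge q(y)q(y_0)$. Integrate this inequality, and its square root, over $y$. Taking suprema over $y_0$ gives
$$\|q\|_\infty\le2\int q^2,\qquad \|q\|_\infty^{1/2}\int\sqrt q\le2. \tag{5}$$

Tilt the law of $v$ by $R_w=e^{\langle w,v-\mu\rangle}/\mathbb Ee^{\langle w,v-\mu\rangle}$, and let $q_w$ be the resulting log-concave density of $Y$. By Jensen's inequality and (F4), the denominator lies in $[1,e^{\|w\|^2/2}]$, and $\mathbb ER_w^2\le e^{2\|w\|^2}$.

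Define conditional expectations by integrating over slices. Then $q_w(y)=q_0(y)\mathbb E[R_w\mid Y=y]$ for all $w$ and all $y$ in the interior of the support. By (5),
$$\|q_w\|_\infty\le2\int q_w^2\le2\|q_0\|_\infty\mathbb ER_w^2\le2\|q_0\|_\infty e^{2\|w\|^2}.$$
Put $D(y)=\mathbb E[v\mid Y=y]-\mu$. Jensen's inequality also gives $q_w(y)\ge q_0(y)e^{\langle w,D(y)\rangle-\|w\|^2/2}$. Comparing the two bounds at $w=D(y)/5$ yields
$$e^{\|D(y)\|^2/10}\le2\|q_0\|_\infty/q_0(y).$$
Take square roots and integrate against $q_0$. By (5), the result is at most $2\sqrt2$. ∎

**Lemma 3.11.** Let $v_1,\dots,v_r$ be independent standard Gaussian vectors. Suppose an algorithm makes $Q$ adaptive evaluations of $x\mapsto\max_i\langle v_i,x\rangle$ and outputs a unit vector $\hat e$. Then
$$\mathbb E\Big\langle\sum_iv_i,\hat e\Big\rangle^2\le21\,Q\log(3r)+r .$$

*Proof.* With each answer, also reveal the smallest maximizing index $I$. Write $Y_i=\langle v_i,x\rangle$. The answer $(i,y)$ says exactly that $Y_i=y$, that $Y_l<y$ for $l<i$, and that $Y_l\le y$ for $l>i$.

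These are separate convex constraints on the vectors. By induction, given the transcript, the $v_i$ are almost surely independent conditioned Gaussians. Let $\mu_i$ be their posterior means.

Condition on the past, and let $D_l$ be the change in $\mu_l$ caused by the next query. For the maximizing index, $D_I$ is one of the $r$ vectors $\mathbb E[v_i\mid Y_i]-\mu_i$. Lemma 3.10 and Jensen's inequality give
$$\mathbb E\|D_I\|^2\le\mathbb E\max_i\|\mathbb E[v_i\mid Y_i]-\mu_i\|^2\le20\log(3r).$$

Now fix $l$ and condition also on $(Y_i)_{i\ne l}$. Let $\pi$ be the conditional probability that $I=l$. On the event $I\ne l$, the answer is determined by the other $Y_i$, and
$$D_l=\frac{\mathbb E[(v_l-\mu_l)1_{I\ne l}]}{1-\pi}.$$
Since $v_l$ has covariance at most the identity, the numerator has squared norm at most $\operatorname{Var}(1_{I\ne l})=\pi(1-\pi)$. Averaging gives $\mathbb E[\|D_l\|^21_{I\ne l}]\le\Pr[I=l]$. Hence
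$$\sum_l\mathbb E\|D_l\|^2\le20\log(3r)+1\le21\log(3r).$$

The posterior means are martingales starting at zero. After $Q$ queries, therefore, $\sum_i\mathbb E\|\mu_i\|^2\le21Q\log(3r)$. For $i\ne l$, conditional independence gives
$$\mathbb E\langle\mu_i,\mu_l\rangle=\mathbb E\langle v_i,v_l\rangle=0 .$$
So the same bound holds for $\mathbb E\|\sum_i\mu_i\|^2$. Finally, the posterior variance of $\langle\sum_iv_i,\hat e\rangle$ is at most $r$. ∎

*Proof of part (b).* At least one query is needed, to distinguish $|x_1-1|$ from $|x_1+1|$. Since $m\le\kappa$, we may assume $\kappa\ge256$ by decreasing $c_0$.

**The instance.** Let $J$ attain the maximum defining $\kappa$, and let $\gamma=\min\{\alpha,G_{J-1}\}$. Then $\kappa=J\gamma^2/\alpha^2\le J$. Put $r=\lceil m/32\rceil$, so that $r\le m$ and $r\le J/16$. The loss depends only on the first $J$ coordinates, which we denote by $x$. For independent $v_1,\dots,v_r\sim\mathcal N(0,I_J)$, define
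$$F(x)=\frac\alpha6\Big(1+2\sqrt{\frac rJ}\,\max_i\langle v_i,x\rangle\Big)_++\frac\gamma2(\|x\|-1)_+ .$$

**Validity.** By (F1), with probability at least $1-2e^{-8}$, the matrix with rows $v_i$ has singular values in $[\sqrt J/2,3\sqrt J/2]$. Assume this event. The equations $\langle v_i,x\rangle=-\frac12\sqrt{J/r}$ then have a solution in the unit ball, where $F=0$. We check the profile in three ranges.

- For $j<r$, every subgradient has norm at most $\alpha\sqrt r/2+\gamma/2\le G_{m-1}\le G_j$.
- For $r\le j<J$, every subgradient is within $\gamma/2\le G_j$ of the span of the $v_i$.
- For $j\ge J$, it suffices that every subgradient lies in $\mathbb R^J$.

**Hardness.** Take $c_0\le1/48$. By Markov's inequality, $F(\hat x)\le\alpha/12$ with overall probability at least $1/2$. In that case,
$$\langle v_i,\hat x\rangle\le-\tfrac14\sqrt{J/r}\quad\text{for all }i,\qquad\|\hat x\|\le1+\frac{\alpha}{6\gamma}\le\frac{2\alpha}\gamma .$$
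So $\hat e=-\hat x/\|\hat x\|$, chosen arbitrarily if $\hat x=0$, satisfies $\langle\sum_iv_i,\hat e\rangle\ge\sqrt{r\kappa}/8$. One evaluation of the maximum determines the value of $F$, so Lemma 3.11 gives
$$r\kappa/128\le21\,Q\log(3r)+r .$$
Since $\kappa\ge256$, we conclude that $Q\gtrsim m\kappa/\log(3m)$. ∎

### 3.6 Proof of Theorem 3.5

Let $X\succ0$ and $w\sim\mathcal N(0,X)$. The Gaussian second and fourth moment formulas give
$$\mathbb E[\langle u,w\rangle X^{-1}w]=u,\qquad\mathbb E\|\langle u,w\rangle X^{-1}w\|^2=\|u\|_X^2\operatorname{tr}X^{-1}+2\|u\|^2. \tag{6}$$
We therefore want $\operatorname{tr}X^{-1}$ to be small while $\|u\|_X\lesssim1$ for the gradients $u$ that we meet.

Draw $A$ as in Section 3.4. Let $S=\lceil\log_2m\rceil+1$, $j_0=0$, and $j_i=\min\{2^{i-1},m\}$ for $1\le i\le S$. Define
$$a_j=2G_j+4\alpha,\qquad\tau^2=(S+1)a_m^2,\qquad B=(S+1)\Big(\sum_{i<S}j_{i+1}a_{j_i}^2+pa_m^2\Big).$$
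We have $j_{i+1}\le2(j_i+1)$ and $m\alpha^2\le1\le W$. Together with (1), these give $B\lesssim L^2(W+mk\alpha^2)$.

For a finite set $\mathcal U\subset\mathbb R^p$, let $X(\mathcal U)$ maximize $\log\det X$ subject to
$$0\prec X\preceq\tau^{-2}I,\qquad\operatorname{tr}X^{-1}\le B,\qquad\|u\|_X\le1\ \text{ for all }u\in\mathcal U. \tag{7}$$
The feasible set is compact and convex, and $X(\emptyset)=\tau^{-2}I$.

**Lemma 3.12.** Assume $\mathcal E$. Add vectors to $\mathcal U$ one at a time, each within distance $\alpha$ of $AK$. Suppose each has $\|u\|_X^2\ge2$ for the current $X=X(\mathcal U)$. Then (7) stays feasible, and at most $36mL$ vectors are added.

*Proof.* Let $U_i=V_{j_0}+\dots+V_{j_i}$ for $i\le S$, and let $U_{S+1}=\mathbb R^p$. Let $\Pi_i$ project onto $U_{i+1}\cap U_i^\perp$. By Lemma 3.7(2), every added vector satisfies $\|\Pi_iu\|\le a_{j_i}$. Also $\operatorname{rank}\Pi_i\le j_{i+1}$ for $i<S$. Hence
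$$X^*=\frac1{S+1}\sum_{i=0}^Sa_{j_i}^{-2}\Pi_i$$
is always feasible. Since $\dim U_S\le3m$,
$$\log\det(\tau^{-2}I)-\log\det X^*\le6m\log(a_0/a_m)\le6mL .$$

Suppose an addition changes $X$ to $X'$. Let $\theta_l$ be the eigenvalues of $X^{-1/2}X'X^{-1/2}$. The matrix $X'$ was feasible before the addition, so optimality of $X$ gives $\sum_l(\theta_l-1)\le0$. The new constraint forces some $\theta_l\le1/2$. Therefore
$$\log\det X'-\log\det X\le\sum_l(\log\theta_l-\theta_l+1)\le\tfrac12-\log2<-\tfrac16 .$$
This can happen at most $36mL$ times. ∎

**Algorithm 2.** Set $n=\lceil\alpha^{-2}\rceil$, $\ell=\lceil25L\rceil$, $q=\lceil B\rceil$, $y_1=0$ and $\mathcal U=\emptyset$. For $t=1,\dots,n$:

1. Let $X=X(\mathcal U)$. Draw $\ell$ test directions and $q$ estimation directions independently from $\mathcal N(0,X)$.
2. Draw a fresh example $s_t$ and a point $z_t\sim\mathcal N(y_t,\rho^2I)$. Let $\varphi_t(y)=f(A^\top y;s_t)$ and $d_t(w)=(\varphi_t(z_t+hw)-\varphi_t(z_t))/h$.
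3. Raise an *alarm* if the root mean square of $d_t$ over the test directions exceeds $4$.
4. On an alarm, let $\hat u_t$ consist of $d_t$ along the $p$ coordinate directions. Add it to $\mathcal U$ if (7) stays feasible.
5. Otherwise, let $\hat u_t$ be the average of $d_t(w)X^{-1}w$ over the estimation directions.
6. Let $y_{t+1}$ be the projection of $y_t-\alpha\hat u_t$ onto the ball of radius $2$.

Return $A^\top\frac1n\sum_ty_t$. If the number of alarms ever exceeds $36mL$, stop and return $0$.

*Proof of part (a).* The number of queries is at most $n(1+\ell+q)+36mLp$, as claimed. We analyze the run without the stopping rule, and then bound the probability of stopping. By Lemma 3.7(3), we may condition on a matrix $A$ for which $\mathcal E$ holds.

**Finite differences.** Let $u_t=\nabla\varphi_t(z_t)\in AK$. Let $\tilde u_t$ be the vector that the chosen branch would give with exact directional derivatives. Call a step *accurate* if its $\ell+p+q$ quotients, evaluated or not, all have error at most $\alpha/\sqrt p$.

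Given the past, the directions are independent of $z_t$. By (7), the moments of $\|w\|$ and $\|X^{-1}w\|$ are bounded in terms of known parameters. Lemma 3.9 therefore lets us choose $\rho$ and then $h$, using only these parameters and $\|A\|$, so that in every step
$$\mathbb E\|A\|\,\|z_t-y_t\|\le\alpha,\qquad\mathbb E\|\hat u_t-\tilde u_t\|^2\le\alpha^2,\qquad\Pr[\text{not accurate}]\le\alpha^2/n .$$

**Alarms.** The exact mean square in the test is $\|u_t\|_X^2\chi_t$, where $\ell\chi_t$ is chi-squared with $\ell$ degrees of freedom. A Chernoff bound gives $\Pr[\chi_t>9/4]\le e^{-\ell/5}\le\alpha^2/n$. So with probability at least $1-2\alpha^2$, every step is accurate and has $\chi_t\le9/4$.

On this event, an alarm implies $\|u_t\|_X\sqrt{\chi_t}>3$, and hence $\|u_t\|_X>2$. It also implies $\|\hat u_t-u_t\|\le\alpha\le\tau/4$, so $\|\hat u_t\|_X>7/4$. Lemma 3.12 applies, and the algorithm does not stop. The point $0$ has excess loss at most $1$, so the stopping rule adds at most $2\alpha^2$ to the error.

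**Error.** The branch is independent of the estimation directions, so $\tilde u_t$ is unbiased for $u_t$. An accurate step without an alarm has $\|u_t\|_X^2\le25/\chi_t$. In every step, $\|u_t\|\le5$ and $\|u_t\|_X^2\le25/\tau^2$. Since $q\ge B$, (6) gives
$$\mathbb E\|\tilde u_t\|^2\le75+25\,\mathbb E\frac1{\chi_t}+\frac{25}{\tau^2}\cdot\frac{\alpha^2}n\lesssim1 .$$
Projected gradient descent satisfies
$$\frac1n\sum_t\langle\hat u_t,y_t-y^\circ\rangle\le\frac2{\alpha n}+\frac\alpha{2n}\sum_t\|\hat u_t\|^2 .$$
The right side has mean $O(\alpha)$. Replacing $\hat u_t$ by $u_t$ changes the mean of the left side by at most $4\alpha$. Since $s_t$ is independent of $y_t$, (3) gives
$$\frac1n\sum_t\mathbb EF(A^\top y_t)-F(A^\top y^\circ)\lesssim\alpha .$$
Convexity and Lemma 3.7(1) finish the proof. ∎

*Proof of part (b).* Taking $\mathcal P$ to be a point mass in Theorem 3.4(b) gives $Q\gtrsim m\kappa/L$. Let $j$ attain the maximum defining $W$, and put $G=G_{j-1}$. If $j>m$, then (1) gives $W/\alpha^2\le(m+1)\kappa$, and we are done. So assume $j\le m$, which implies $G\ge\alpha$.

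Put $r=\lceil16Q/j\rceil$ and $R=\sqrt j+\sqrt{2\log(100r)}$. Draw independent $v_1,\dots,v_r\sim\mathcal N(0,I_j)$, with average $\bar v$. Let $\mathcal P$ be uniform on the losses
$$f_i(x)=\frac G{2R}\langle v_i,x\rangle+\frac G2(\|x\|-1)_+ ,$$
where $x$ denotes the first $j$ coordinates.

With probability at least $0.99$, all $\|v_i\|\le R$. Then (B) holds, and projecting onto the unit ball does not increase $F$. We may thus take $\|\hat x\|\le1$, in which case the excess loss is $\frac G{2R}(\|\bar v\|+\langle\bar v,\hat x\rangle)$.

Allow the algorithm to choose the index $i$ in each query. Given the transcript, the $v_i$ are independent Gaussians whose covariances are projections. A query increases $\sum_i\mathbb E\|\mu_i\|^2$ by at most $1$, where $\mu_i$ are the posterior means. The cross terms vanish as in Lemma 3.11. Therefore
$$|\mathbb E\langle\bar v,\hat x\rangle|\le\sqrt Q/r\le\tfrac14\sqrt{j/r}.$$
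Also $\mathbb E\|\bar v\|\ge\sqrt{2/\pi}\sqrt{j/r}$. By Cauchy–Schwarz, invalid instances contribute at most $0.2\sqrt{j/r}$ to $\mathbb E[\|\bar v\|+\langle\bar v,\hat x\rangle]$. Hence
$$c_0\alpha\ge\frac G{6R}\sqrt{\frac jr}\gtrsim\frac G{\sqrt{r\log(2r)}} .$$
For small $c_0$, this forces $r\ge2$ and $r\gtrsim G^2/(\alpha^2L)$. So $Q\ge jr/32\gtrsim W/(\alpha^2L)$. ∎

### 3.7 Proof of Corollary 3.6

For $a\ge1$, we have $\kappa(\alpha/a)\le a^2\kappa(\alpha)$ and $m(\alpha/a)\le2a^2m(\alpha)$. The second inequality holds because $m(\alpha)\ge\max\{1,\lfloor m(\alpha/a)/a^2\rfloor\}$. So logarithmic changes in the error cause only polylogarithmic changes in the counts. In particular, the lower bounds follow by applying the theorems at $\alpha/c_0$.

For the upper bounds, let $\alpha'=\alpha/(CL)$ for a large constant $C$. Put $\beta=\alpha'/(3\log_2(2d))$ and $k=\lceil\kappa(\beta)\rceil$. For $j\ge k$, the definition of $\kappa$ gives $G_j\le\beta\sqrt{k/j}$. Hence $\Gamma_k\le\beta\log_2(2d)=\alpha'/3$. Apply Theorems 3.3 and 3.5 at $\alpha'$, omitting the noise in Algorithm 1 if privacy is not required.

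For privacy, suppose that $\beta\ge\alpha_{\rm priv}$, and let $k_0$ attain $\alpha_{\rm priv}$. For $2^ik_0<j\le2^{i+1}k_0$, we have $jG_{j-1}^2\le2k_0\Gamma_{k_0}^2\le2k_0\beta^2$. Thus $k\le2k_0$, and $\sqrt k/N\le\sqrt2\beta\le\alpha'/2$. The hypothesis of Theorem 3.3 holds. ∎

## 4 Worked Example: Polynomially Decaying Coefficients

Let $G_j=j^{-c}$ for $1\le j<d$, with $c>1/2$ and $d\ge\alpha^{-1/c}$. Up to constants depending on $c$,
$$m\asymp\alpha^{-2/(1+2c)},\qquad\kappa\asymp\alpha^{-1/c},\qquad W\asymp1,\qquad\Gamma_k\lesssim k^{-c}.$$
We can therefore take $k\asymp\kappa$ in the upper bounds, and no factor depends on $d$. At the error levels of [LLH+22], with $\epsilon$ constant in the last row, the theorems give the following counts.

| Target error | Query | Optimal count | Our algorithm is private |
|---|---|---|---|
| Empirical, $\tilde O(N^{-2c/(1+2c)})$ | gradient | $\tilde\Theta(N^{4c/(1+2c)^2})$ | yes |
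| Empirical, $\tilde O(N^{-2c/(1+2c)})$ | value | $\tilde\Theta(N^{(8c+2)/(1+2c)^2})$ | yes |
| Population, $O(n^{-1/2})$ | sample | $\tilde\Theta(n+n^{\frac1{2c}+\frac1{1+2c}})$ | no |

Since $(1+2c)^2\ge8c$, the first count is $\tilde O(\sqrt N)$. In total, this is $\tilde O(n^{3/2})$ per-example gradients.

The last count matches the $\Theta(n)$ cost of stochastic gradients, up to logarithms, exactly when
$$\frac1{2c}+\frac1{1+2c}\le1,\qquad\text{that is,}\qquad c\ge\frac{1+\sqrt5}4\approx0.809 .$$
At $c=0.6$, for instance, every algorithm needs about $n^{1.29}$ loss evaluations. For $c<1/2$, we have $\kappa\asymp\min\{d,d^{1-2c}/\alpha^2\}$, so the number of loss evaluations must grow with $d$.

**Remark 4.1.** The gap between $1/2$ and $(1+\sqrt5)/4$ is caused by not knowing the subspaces. Suppose they are known. Form the blocks $\Pi_i$ of Lemma 3.12 in $\mathbb R^d$, using $P_{j_i}$ with $j_i=0,1,2,4,\dots$, and take $X^{-1}=2\sum_i(i+1)^2G_{j_i}^2\Pi_i$. Then $\|g\|_X\le1$ on $K$, and $\operatorname{tr}X^{-1}=O(1)$ for every $c>1/2$. By (6), projected SGD with one direction per step needs only $O(\alpha^{-2})$ sample queries.

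## 5 Related Work

Song et al. [SSTT21] proved rank-dependent bounds for unconstrained private learning. Li et al. [LLH+22] extended them to decaying coefficients. Arora et al. [ABG+22] used random embeddings for private generalized linear models, and Lemma 3.7 adapts that idea to general convex losses. Kulkarni, Lee and Liu [KLL21] reduced the gradient cost of nonsmooth private optimization, with dimension-dependent error.

The closest zeroth-order result is that of Lee, Liu and Lu [LLL24]. They obtain rank-dependent private error from $\tilde O(\epsilon^2n^2)$ single-example values, assuming the per-example condition with $G_k\le1/(\epsilon n\sqrt d)$. Theorem 3.3 covers every profile under (A), but it counts full-batch queries, so the two costs are not directly comparable. Other dimension-free analyses of forward-pass methods assume smoothness and a Hessian of small effective rank [MGN+23, ZLT+24].

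For ordinary Lipschitz losses, the stochastic cost $d/\alpha^2$ is established in [DJWW15, GLL22]. Our lower bound $W/\alpha^2$ is a version of those bounds. When all coefficients below $G_d$ equal one, Theorem 3.4(b) concerns the classical exact-value problem, for which Protasov [Pro96] gave an $\tilde O(d^2)$ algorithm. We claim no priority for that special case. Our contribution is the dependence on the profile, where $m$ and $\kappa$ separate from each other and from $d$. First-order complexity for known, mismatched $\ell_p$ geometries is studied in [BGMM26].

Several tools that we use have earlier forms. Centroid cuts are classical [NY83], and centroids of log-concave priors appear in halfspace learning [GNT04]. The weights $\lambda$ are an accuracy certificate in the sense of [NOR10]. Marsden et al. [MOSZ25] show that cutting-plane methods tolerate isotropic gradient noise. Testing a vector cheaply, and reading it in full only when it is new, is used in adaptive matrix completion [KS13]. Learned probing subspaces appear in [CPP+19].

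## 6 Conclusion

We determined, up to logarithms, the gradient, value and sample query complexities of restricted Lipschitz convex learning. The empirical guarantee of [LLH+22] can be met privately, up to a logarithm, with $\tilde\Theta(m)$ full-batch gradients. Giving up gradients multiplies this number by $\kappa$. For the population loss, that penalty disappears once the decay exponent reaches $(1+\sqrt5)/4$.

Two questions remain open. Algorithm 2 builds its ellipsoid from individual gradients, and we do not know whether a private algorithm can match its query count. Also, Theorem 3.4 counts the points at which the dataset is evaluated. It does not determine the least total number of single-example evaluations for empirical risk minimization.
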